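# Detecting a submarine that hears the frigate: power-law bounds for the sequential anti-submarine game in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In anti-submarine warfare (ASW), a submarine usually hears a frigate long before the frigate can detect it. Laan et al. modeled this as a sequential zero-sum game in which the frigate randomizes its route and the submarine reacts to the positions it observes. We study this game in the Euclidean plane, for a sensor of small range $r$ and a submarine whose speed is a fraction $\sigma\in(0,1)$ of the frigate's. Classical search theory gives a detection probability proportional to $r$. We prove that this law fails for every $\sigma$. Suppose that one frigate searches the open sea for a fixed time, long enough to overtake the submarine. The optimal detection probability then lies between constant multiples of $r^{1+\beta_+}$ and $r^{1+\beta_-}$. Both $\beta_-$ and $\beta_+$ are of order $\sigma^{2/3}/(1-\sigma)$, their ratio tends to 1 as $\sigma\to1$, and $\beta_-\ge 2\sigma/(1-\sigma)$. In particular, against a submarine with half the frigate's speed, no tactic achieves more than $O(r^3)$. The linear law also fails for any fixed number of frigates, in transit operations where the submarine has speed and room to spare, and in the princess and monster game on a convex region when the princess sees the monster. All strategies are explicit. The exact exponent is not determined.

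**Keywords**

Anti-submarine warfare, search games, counter-detection, random search

## 1. Introduction

A frigate is loud and a submarine is quiet. In anti-submarine warfare (ASW), the submarine therefore tends to know where the frigate is well before it comes within sonar range, and it can maneuver accordingly. This holds in a search operation, where the frigate hunts the submarine, and in a transit operation, where it protects a moving high-value unit (HVU). The frigate's remedy is to steer unpredictably. This paper asks how much detection capability that remedy recovers.

The standard planning tool is Koopman's random search formula [1]. A searcher with speed $v$ and sensor range $r$, searching an area $a$ for a time $t$, detects the target with probability $1-\exp(-2rvt/a)$. For small $r$ this is proportional to $r$. Game theory supports the formula. In Isaacs' princess and monster game [2], where neither player observes the other, Gal [3] showed that the optimal expected search time is asymptotic to $a/(2rv)$; see also Lalley and Robbins [4]. Experiments with human players described by Washburn [5] suggest that the formula is a fair approximation even for a slow target that tries to evade.

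Brown et al. [6] included the audibility of frigates in an ASW game by making their fixed positions known to the submarine. Laan et al. [7] let the frigates move and compared two assumptions. In their complete information game, the submarine (the intruder) knows the whole route chosen by the defender (the agent). In their sequential game, it learns the route only as it is sailed. They found that the second assumption can help the agent considerably. Their linear program has exponential size, however, and they could treat only small grids. The value of the sequential game on fine grids, and the form of good strategies, remained unknown.

Observable searchers have also been studied on graphs and perimeters. Kehagias et al. [8] consider an invisible robber who sees the cops, and Chiarelli et al. [9] a robber who knows the patrol in advance. Alpern and Katsikas [10] study a patroller who is seen when he passes the attacker. Lin [11] gives a perimeter model in which being visible costs the defender nothing. We know of no earlier result on how the value of the planar sequential game depends on the sensor range.

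We show that this dependence is never linear. Let $\sigma\in(0,1)$ be the ratio of the intruder's speed to the frigate's. For one frigate in open sea, with enough time to overtake the intruder, the optimal detection probability $V(r)$ satisfies
$$c\,r^{1+\beta_+}\le V(r)\le C\,r^{1+\beta_-}\quad (r\to0),\qquad \beta_\pm\asymp\frac{\sigma^{2/3}}{1-\sigma}.$$
The constants implied by $\asymp$ are absolute, and both exponents are asymptotic to $2/(1-\sigma)$ as $\sigma\to1$. Under complete information the value is 0, and against a deaf intruder it is of order $r$. The sequential game thus differs in order of magnitude from both.

The exponent $2/3$ has a simple explanation, which the proofs make precise. Suppose the frigate weaves through an angle $\delta$ at every length scale. At each scale it loses a fraction of about $\delta^2$ of its progress, while the intruder dodges a fraction of about $\sigma/\delta$ of the encounters. The two losses balance at $\delta=\sigma^{1/3}$.

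Some of our tools are classical. That a Lipschitz curve is nearly straight at most scales is due to Dorronsoro [12] and Jones [13], and we use it in the exponential form of John and Nirenberg [14]. One of the agent's patterns is a discrete fractional moving average in the sense of Mandelbrot and Van Ness [15], analyzed with Girsanov's change of measure [16]. The idea of a hider who relocates at random from time to time is Gal's [3].

Section 2 describes the model and treats complete information. Section 3 constructs strategies for the sequential game, first for the intruder and then for the agent. Section 4 combines them and treats helicopters and bounded areas. Section 5 concludes.

## 2. Complete information about the frigate's route

### 2.1 Model description

We identify the plane with $\mathbb C$ and write $B(y,\rho)$ for a closed disc. A route of the frigate is a 1-Lipschitz map $X:[0,T]\to\mathbb C$ with $X(0)=0$. A route of the intruder is a $\sigma$-Lipschitz map $Y$, where $0<\sigma<1$. It starts in a given disc $S\subset B(0,R)$ of positive radius. We assume
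$$T>R/(1-\sigma),\tag{1}$$
so a frigate that could see the intruder would have time to overtake it.

In a *search operation* the intruder has no other constraint. In a *transit operation* it must also satisfy $Y(T)\in A$, where $A$ is the set of positions from which the HVU can be attacked at time $T$. We then assume that there is a *corridor*: a path $\gamma$ with speed at most $\sigma_0<\sigma$ and a width $h>0$ such that
$$B(\gamma(0),h)\subset S,\qquad B(\gamma(T),h)\subset A.$$
In a search operation we take $\gamma$ constant, $B(\gamma,h)=S$ and $\sigma_0=0$.

The intruder is *detected* if $|Y(t)-X(t)|\le r$ for some $t$. Its *exposure* is the total time for which this inequality holds. Exposure corresponds to the total detection rate used as the payoff in [7].

An agent's strategy is a probability distribution over routes. The agent receives no information during the game.

### 2.2 Two reference values

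Throughout, $r$ is sufficiently small. The positive constants $c,C$ may depend on the scenario but not on $r$, and may change from line to line. Numbered constants are absolute.

**Theorem 1.** *In both operations, an intruder who knows the frigate's route in advance can avoid detection. If the intruder has no information about the route, the optimal detection probability lies between $cr$ and $Cr$.*

*Proof.* The curve $X-\gamma$ has length at most $2T$, so its $r$-neighborhood has area at most $4rT+\pi r^2$. The route $\gamma+y$ is undetected whenever $y\in B(0,h)$ lies outside this neighborhood. An informed intruder chooses such a $y$. An uninformed intruder chooses $y$ uniformly, which gives the bound $Cr$.

For the lower bound, use (1) to choose $t_0,\eta>0$ with $R+\sigma T+2\eta\le t_0\le T-\eta$. The frigate reaches a uniformly random point of $B(0,t_0)$ at time $t_0$ and then sails east for a time $\eta$. It detects the intruder if that point is within $r$ of the curve $Y(t_0+\tau)-\tau$, $0\le\tau\le\eta$. This neighborhood lies in $B(0,t_0)$ and has area at least $2r(1-\sigma)\eta$. ∎

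## 3. Sequential game approach

In the sequential game, an intruder's strategy is a measurable rule that determines $Y$ from $X$ and a private random variable $\omega$. The restriction of $Y$ to $[0,t]$ may depend only on $\omega$ and the restriction of $X$ to $[0,t]$.

Let $V(r)$ and $J(r)$ be the agent's max-min values for the detection probability and the expected exposure. Our upper bounds come from intruder strategies that work against every route, so all bounds also hold for the min-max values. We put
$$K=\frac{1+\sigma}{1-\sigma}.$$

**Lemma 1.** *Detection at range $r$ implies an exposure of at least $r/2$ at range $2r$. In a search operation,*
$$\frac{\sigma}{2r}J(r)\le V(r)\le\frac2rJ(2r).\tag{2}$$

*Proof.* The relative speed is at most 2, which gives the first statement and the second inequality.

For the first inequality, modify any intruder strategy as follows. On first being detected, the intruder adopts a constant velocity drawn uniformly from $B(0,\sigma)$. Whatever the frigate does, the expected exposure from then on is at most
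$$\int_0^\infty\min\{1,r^2/(\sigma\tau)^2\}\,d\tau=2r/\sigma.$$
The expected exposure of the modified strategy is therefore at most $2r/\sigma$ times the detection probability of the original one. ∎

### 3.1 Intruder's problem

For a fixed route $X$, let $f_t$ be the probability density of $Y(t)$. The intruder tries to keep this density low near the frigate, in the sense that
$$\int_0^T\ \operatorname*{ess\,sup}_{|y-X(t)|\le\ell}f_t(y)\,dt\le C\ell^\beta\qquad\text{for every route }X\text{ and all }\ell\ge r.\tag{3}$$
If (3) holds, the expected exposure is at most $\pi Cr^{2+\beta}$. By Lemma 1, the detection probability is at most $8\pi2^\beta Cr^{1+\beta}$.

We use Liouville's formula for a velocity field $W$ that is measurable in time and uniformly Lipschitz in space. Along almost every trajectory,
$$f_t(Y(t))=f_0(Y(0))\exp\Big(-\int_0^t\operatorname{div}W(u,Y(u))\,du\Big).\tag{4}$$

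#### 3.1.1 The mirror rule

In the first strategy, the intruder reflects the frigate's velocity in the line of bearing and multiplies it by $\sigma$.

**Theorem 2.** *In a search operation with one frigate, the intruder can achieve (3) with $\beta=K-1=2\sigma/(1-\sigma)$.*

*Proof.* Write $z=Y-X=\rho e^{i\theta}$ and $\varphi(\rho)=\sigma\min\{1,\rho/r\}$. The intruder steers by
$$\dot Y=\varphi(\rho)\,e^{2i\theta}\,\overline{\dot X}.$$
Its speed is at most $\sigma$, and the right-hand side is Lipschitz in $z$. This defines a strategy once the distribution of $Y(0)$ is chosen.

At a fixed time, rotate the plane so that $\dot X=v\ge0$. The relative velocity $u=\dot Y-\dot X$ has radial component $-v(1-\varphi)\cos\theta$ and tangential component $v(1+\varphi)\sin\theta$. For a radial weight $F$ we get
$$\operatorname{div}(Fu)=\frac{v\cos\theta}{\rho}\Big[(1+\varphi)F-\big(\rho(1-\varphi)F\big)'\Big].$$
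The bracket vanishes for the continuous weight
$$F(\rho)=\begin{cases}(1-\sigma\rho/r)^{-3},&\rho\le r,\\ (1-\sigma)^{-3}(\rho/r)^{\beta},&\rho\ge r.\end{cases}$$
For $\rho>r$ this is the identity $(1-\sigma)(1+\beta)=1+\sigma$. Since $F$ does not depend on the frigate's velocity, the relative flow preserves the measure $F(|z|)\,dz$ for every route.

Let $Y(0)$ have density proportional to $F(|y|)$ on $S$. Since $F(\rho)\ge(\rho/r)^\beta$ for all $\rho$,
$$f_t(y)\le\frac{F(|y-X(t)|)}{\int_SF(|y'|)\,dy'}\le\frac{\max\{|y-X(t)|,r\}^\beta}{(1-\sigma)^3\int_S|y'|^\beta\,dy'}.$$
This gives (3). ∎

**Example 1.** Let the frigate be twice as fast as the intruder, as in the computations of [7], so that $K=3$. If the frigate sails due east, the mirror rule keeps $\rho^3\sin\theta$ constant outside the sensor range. An intruder ahead of the frigate, at range 1 and at distance $b>r^3$ from its track, passes it at distance $b^{1/3}$. Only a lane of width $2r^3$ is swept. Theorem 2 shows that no route, however erratic, improves on the order $r^3$.

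#### 3.1.2 The lane rule

For small $\sigma$ the intruder does better by extrapolating the frigate's track and leaving the predicted lane. This strategy also works in a corridor and against several frigates. Put $c_0=1/7488$.

**Theorem 3.** *Consider $N$ frigates with arbitrary starting points, and let $s=\sigma-\sigma_0$. Suppose that $Y(0)$ has a density at most $M$, supported in $B(\gamma(0),h)$. Then the intruder can stay in $B(\gamma(t),h)$ at all times and achieve (3) for each frigate, with*
$$\beta=c_0s^{2/3}/N.$$
*The constant in (3) is $M$ times a number that depends only on $s,h,T,N$.*

*Proof.* Subtract $\gamma$ from all routes. The frigates now have speed at most 2, and the intruder may use speed $s$ inside $B(0,h)$. Put
$$\kappa=\frac{s}{8N},\qquad\delta=13s^{1/3}\ge6s.$$

*Step 1: the strategy.* Take one frigate's route $X$ and extend it as a constant to negative times. For $\rho>0$, define the look-back time $\lambda=\lambda(t,\rho)$ by
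$$\max_{0\le u\le\lambda}|X(t)-X(t-u)|+\delta\lambda=\rho.\tag{5}$$
The left-hand side increases in $\lambda$ with slope between $\delta$ and $2+\delta$. Hence $\lambda$ is unique, is Lipschitz in $\rho$, and is at least $\rho/(2+\delta)$. Put
$$p=X(t)-X(t-\lambda),\qquad b=p/\rho.$$
Then $\rho-|p|\ge\delta\lambda$, so $|b|\le2/(2+\delta)$.

For a relative position $z=\rho e^{i\theta}$, define
$$w(t,z)=\kappa\min\{1,\rho/r\}\,\big(2-2i\arg(1-\bar be^{i\theta})\big)e^{i\theta}.$$
This field is uniformly Lipschitz in $z$ and depends only on the past of $X$. The argument lies in $(-\pi/2,\pi/2)$, so $|w|\le4\kappa$.

The $\theta$-derivative of $-2\arg(1-\bar be^{i\theta})$ is $\Pi-1$, where $\Pi=(1-|b|^2)/|e^{i\theta}-b|^2$ is the Poisson kernel. Since $b$ occurs only in the tangential component, its dependence on $\rho$ does not affect the divergence. Almost everywhere, therefore,
$$\operatorname{div}w=\frac{\kappa(1+\Pi)}{\rho}\ge\frac\kappa\rho+\frac{\kappa\delta\lambda}{|z-p|^2}\quad(\rho>r),\qquad\operatorname{div}w\ge\frac{3\kappa}r\quad(\rho<r).\tag{6}$$

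Let $w_k$ be this field for frigate $k$. The intruder steers by
$$\dot Y=\sum_{k=1}^Nw_k\big(t,Y-X_k(t)\big)-\frac{s}{2h}Y.$$
The sum has length at most $s/2$. So the disc $B(0,h)$ is invariant, and the speed is at most $s$. The last term has divergence $-s/h$, and all other terms have nonnegative divergence.

From now on, fix one frigate $X$ with its field $w$.

*Step 2: straight stretches lower the density.* Call a dyadic subinterval $I$ of $[0,T]$ *straight* if $X$ differs on $I$ by at most $\delta|I|/48$ from its chord, the affine map that agrees with $X$ at both endpoints. Otherwise call $I$ *bent*.

Suppose that $|Y(t)-X(t)|\le\ell$, and that $t$ lies in the right half of a straight interval $I$ with $|I|\ge48\ell/\delta$. For $|I|/8\le\tau\le|I|/4$, put $z=Y(t-\tau)-X(t-\tau)$. We claim that, wherever (6) holds,
$$\operatorname{div}w(t-\tau,z)\ge\frac{\kappa}{18\delta\tau}.\tag{7}$$

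Let $a$ be the velocity of the chord. We have $[t-2\tau,t]\subset I$, and
$$|X(u)-X(u')-a(u-u')|\le\delta\tau/3\qquad(u,u'\in I).$$
Both $\ell$ and $s\tau$ are at most $\delta\tau/6$. It follows that $|z-a\tau|\le2\delta\tau/3$.

If $\rho=|z|<r$, then (7) follows from (6), because $r\le\delta\tau/6$. Otherwise consider (5) at time $t-\tau$. At $\lambda=\tau$ its left-hand side is at least $|a|\tau+2\delta\tau/3\ge\rho$, so the solution satisfies $\lambda\le\tau$. Then (5) gives
$$|a|\tau-\tfrac23\delta\tau\le\rho\le|a|\lambda+\tfrac13\delta\tau+\delta\lambda,$$
and hence $|a|(\tau-\lambda)\le2\delta\tau$. Consequently,
$$|z-p|\le|z-a\tau|+|a|(\tau-\lambda)+|a\lambda-p|\le3\delta\tau.$$
If $\lambda\ge\tau/2$, the term $\kappa\delta\lambda/|z-p|^2$ in (6) gives (7). If $\lambda<\tau/2$, then $|a|\le4\delta$ and $\rho\le5\delta\tau$, and the term $\kappa/\rho$ gives (7).

By (7), each such $I$ contributes at least
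$$g=\frac{\kappa\ln2}{18\delta}$$
to the integral in (4). Different levels contribute over disjoint time windows.

Let $n$ be the number of levels $j\ge0$ with $T2^{-j}\ge48\ell/\delta$. Among these levels, let $k_1(t)$ count those at which $t$ lies in the right half of its interval. Let $k_2(t)$ count those at which its interval is bent. Then
$$\operatorname*{ess\,sup}_{|y-X(t)|\le\ell}f_t(y)\le Me^{sT/h}e^{-gk_1(t)+gk_2(t)}.\tag{8}$$

*Step 3: few intervals are bent.* For a dyadic interval $I$, let $d(I)$ be the distance between the chord velocities of $I$ and of its left half. Orthogonality of the Haar expansion of $\dot X$ gives
$$\sum_{I'\subset I}d(I')^2|I'|\le4|I|.$$
Let $\epsilon(I)|I|$ be the largest deviation of $X$ from its chord on $I$. This deviation is a sum of tent functions of heights $d(I')|I'|/2$. With $D_k(I)$ the set of dyadic intervals $k$ levels below $I$, we obtain
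$$\epsilon(I)\le\frac12\sum_{k\ge0}2^{-k}\max_{I'\in D_k(I)}d(I').$$
The Cauchy–Schwarz inequality and $\sum_k2^{-k/2}<3.5$ give
$$\epsilon(I)^2|I|\le\sum_{k\ge0}2^{-k/2}\sum_{I'\in D_k(I)}d(I')^2|I'|.$$
Summing over subintervals, $\sum_{I'\subset I}\epsilon(I')^2|I'|\le14|I|$. The bent subintervals of any $I$ therefore have total length at most $\Lambda|I|$, where $\Lambda=14\cdot48^2/\delta^2$.

Summing over nested chains of $j$ bent intervals now gives $\int_0^T\binom{k_2(t)}{j}\,dt\le\Lambda^jT$. Since $g\le s/(144\delta)<1/2$,
$$(e^{2g}-1)\Lambda\le4g\Lambda\le896s/\delta^3<1/2.$$
By the binomial theorem, $\int_0^Te^{2gk_2(t)}\,dt\le2T$.

*Step 4: conclusion.* For uniformly random $t$, the count $k_1(t)$ is binomial, so
$$\int_0^Te^{-2gk_1(t)}\,dt=T\Big(\frac{1+e^{-2g}}2\Big)^n\le Te^{-gn/2}.$$
By Cauchy–Schwarz, the time integral of (8) is at most $\sqrt2\,TMe^{sT/h}e^{-gn/4}$. Finally, $2^{-n}\le48\ell/(\delta T)$ and
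$$\frac g{4\ln2}=\frac{\kappa}{72\delta}=\frac{c_0s^{2/3}}N.$$
This proves (3). ∎

### 3.2 Agent's problem

The agent's strategies are concatenations of independently drawn pieces. Given $\omega$ and the earlier pieces, the intruder's further behavior is a strategy against the next piece. A guarantee for one piece therefore holds conditionally on the past. Guarantees are also preserved by translations, by rotations, and by scaling lengths and times by a common factor.

#### 3.2.1 Closing the range

**Lemma 2.** *Let $t_0>R'/(1-\sigma)$ and $\rho^*>0$. The agent has a strategy of duration $t_0$ that reduces any range of at most $R'$ to at most $\rho^*$ with probability at least $p(\sigma,R',t_0,\rho^*)>0$.*

*Proof.* Choose $\eta>0$ with $(1-\sigma-\eta)t_0\ge R'$. Divide the time into equal steps of length $\Delta\le\rho^*$. In each step the frigate makes a displacement drawn uniformly from $B(0,\Delta)$.

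Let $\rho$ be the range at the start of a step. Call the move of length $\min\{\Delta,\rho\}$ toward the intruder's current position the ideal move. With conditional probability at least $\eta^2/4$, the actual displacement is within $\eta\Delta$ of the ideal move. The new range is then at most $\max\{\rho-(1-\sigma-\eta)\Delta,\ \Delta\}$. If this happens in every step, the final range is at most $\Delta$. ∎

#### 3.2.2 A Brownian heading

Against a fast intruder, the frigate sails at full speed while its heading diffuses.

**Theorem 4.** *In a search operation, $V(r)\ge cr^{1+\beta}$ with*
$$\beta=K-1+C_1\sqrt{K\ln(2K)}.$$

*Proof.* Put
$$\varepsilon=\sqrt{\ln(2K)/K}\le1,\qquad a=1+Ke^{3\varepsilon},\qquad\eta=\frac1{8a},$$
$$D=(1-\sigma)e^{-2\varepsilon},\qquad t_1=\frac{16}{1-\sigma}.$$
Note that $a\varepsilon\ge2\sqrt K\varepsilon>1$.

Write $z=Y-X$, and let the unit vector $\chi$ be the frigate's heading. Say that the frigate is *aligned at scale $\rho$* if $|z-\rho\chi|\le\eta\rho$. We describe a stage that leads from alignment at scale 1 to alignment at scale $e^{-\varepsilon}$.

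Let $\dot X=\chi(t)=\chi(0)\exp(i\sqrt{2D}\,W_t)$, where $W$ is a standard Brownian motion. Put $\zeta=\chi/z=q+iy$. Itô's formula gives
$$d\zeta=\big(\zeta^2(1-\dot Y/\chi)-D\zeta\big)\,dt+i\sqrt{2D}\,\zeta\,dW.$$
So $q$ has drift at least $(1-\sigma)q^2-(1+\sigma)y^2-Dq$, and its quadratic variation grows at rate $2Dy^2$. While $q>0$, the drift of $q^a$ is therefore at least
$$aq^a\big((1-\sigma)q-D\big)+aq^{a-2}y^2\big((a-1)D-(1+\sigma)q\big).\tag{9}$$

Let $\tau$ be the first time at which $q\le e^{-\varepsilon}$, or $|z|\le e^{-\varepsilon}$, or $t=t_1$. Before $\tau$ we have $e^{-\varepsilon}<q\le1/|z|<e^\varepsilon$. Since $(a-1)D=(1+\sigma)e^\varepsilon$, the second term of (9) is nonnegative. In the first term,
$$(1-\sigma)q-D\ge(1-\sigma)(e^{-\varepsilon}-e^{-2\varepsilon})\ge\mu,\qquad\mu=(1-\sigma)\varepsilon/8.$$
Thus $e^{-a\mu t}q^a$, stopped at $\tau$, is a bounded submartingale.

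Alignment gives $|z(0)|\ge1-\eta$ and $q(0)\ge1-2\eta$. Hence $q(0)^a\ge3/4>e^{-a\varepsilon}$, and $\tau>0$. Call the stage *promising* if $|z(\tau)|=e^{-\varepsilon}$. In that case the final value of the submartingale is at most $e^{a\varepsilon}$. Otherwise it is at most $e^{-a\varepsilon}<1/2$, because $\mu t_1=2\varepsilon$. So the stage is promising with probability at least $e^{-a\varepsilon}/4$.

The agent observes neither $\tau$ nor $z(\tau)$, and guesses both. It ends the stage at an independent time $U$, uniform on $[0,t_1+1]$, and then turns to an independent uniform heading $\chi'$. Up to time $U$ the intruder behaves as it would against the uninterrupted route, so the analysis above applies.

Suppose that the stage is promising, that $\tau\le U\le\tau+\eta/12$, and that $\chi'$ is within an angle $\eta/2$ of the direction of $z(\tau)$. Then
$$|z(U)-e^{-\varepsilon}\chi'|\le\eta/6+e^{-\varepsilon}\eta/2\le e^{-\varepsilon}\eta,$$
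which is alignment at scale $e^{-\varepsilon}$. Since $a\le22K$ and $t_1+1\le17K$, this has probability at least
$$p_1=\frac{e^{-a\varepsilon}}4\cdot\frac{\eta}{12(t_1+1)}\cdot\frac\eta{2\pi}\ge e^{-a\varepsilon}(2K)^{-C_2}.$$

Now choose $t_0<T$ and $\rho_1\in(0,1/2]$, independently of $r$, such that
$$t_0>\frac{R+\rho_1}{1-\sigma},\qquad\frac{\rho_1(t_1+1)}{1-e^{-\varepsilon}}\le T-t_0.$$
Apply Lemma 2 to the translated route $Y-\rho_1$, with $\rho^*=\eta\rho_1$. With probability at least $c$, this aligns the frigate at scale $\rho_1$ with heading 1.

The frigate then performs $k=\lceil\ln(1/r)/\varepsilon\rceil$ stages, at scales $\rho_1,\rho_1e^{-\varepsilon},\dots$ These fit in the remaining time. If all succeed, the range is at most $2\rho_1e^{-k\varepsilon}\le r$. Hence
$$V(r)\ge cp_1^k\ge c\,r^{\,a+C_2\ln(2K)/\varepsilon}.$$
Since $a\le1+K+20K\varepsilon$, the exponent is at most $K+C_1\sqrt{K\ln(2K)}$. ∎

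#### 3.2.3 Nested weaving patterns

Against a slow intruder, the frigate changes its velocity by about the same amount at each time scale in a long range. Such a pattern is then nested inside a larger copy of itself.

Fix an integer $m\ge2$, and put
$$n=\sum_{k=1}^m\frac1k,\qquad\delta=n^{-1/2},\qquad L=65.$$
Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in the plane. Define legs $v_i$ and waypoints $x_j$ by
$$v_i=\delta\sum_{l=1}^i\frac{G_l}{\sqrt{i-l+1}},\qquad x_j=\sum_{i=1}^jv_i=\delta\sum_{l=1}^jb_{j-l+1}G_l,\tag{10}$$
where $b_k=\sum_{i=1}^ki^{-1/2}\in[\sqrt k,2\sqrt k]$.

**Lemma 3.** *There are $c_1,c_2>0$ such that the following holds whenever $\sigma^2n^3\le c_1$. Let $y_0$ be a point with $|y_0|\le\delta m$. For $1\le i\le m$, let $y_i$ be a function of $G_1,\dots,G_i$ with $|y_i-y_{i-1}|\le\sigma(1+|v_i|)$. Then, for each integer $j\in[m/2,m]$,*
$$\Pr\Big(|x_j-y_j|\le\delta/L\ \text{ and }\ \sum_{i\le j}|v_i|\le32m\Big)\ge\frac{c_2}{m^2}.$$

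*Proof.* Take $c_1=(64L)^{-2}$. The idea is that a very small change in the $G_l$ cancels the intruder's moves.

*The change of measure.* Put $u_1^*=0$ and
$$u_{i+1}^*=\frac{y_i-y_{i-1}}{\delta b_{j-i}}\qquad(1\le i<j).$$
Let $u_l=u_l^*$ if $\sum_{k\le l}|u_k^*|^2\le1/n$, and $u_l=0$ otherwise. Then $u_l$ is determined by $G_1,\dots,G_{l-1}$, and $\sum_l|u_l|^2\le1/n$.

Let $Q$ be the probability measure with density
$$Z=\exp\Big(\sum_{l\le j}u_l\cdot G_l-\frac12\sum_{l\le j}|u_l|^2\Big),$$
where the dot is the Euclidean inner product. Under $Q$, the vectors $\tilde G_l=G_l-u_l$, $l\le j$, are independent standard Gaussians. Define $\tilde v_i$ and $\tilde x_j$ from them by (10). Cauchy–Schwarz gives $|v_i-\tilde v_i|\le1$. So, with $\xi_i=2+|\tilde v_i|$, we have $1+|v_i|\le\xi_i$.

Let $\mathcal E$ be the event that
$$|\tilde x_j-y_0|\le\frac\delta{2L},\qquad\sum_{i\le j}\xi_i\le32m,\qquad\sum_{i<j}\frac{\xi_i^2}{j-i}\le256n,\qquad\xi_j\le32.$$

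*The event $\mathcal E$ implies the event in the lemma.* On $\mathcal E$,
$$\sum_l|u_l^*|^2\le\sigma^2n\sum_{i<j}\frac{\xi_i^2}{j-i}\le256\sigma^2n^2\le\frac1n.$$
So $u=u^*$, and (10) gives $x_j-\tilde x_j=y_{j-1}-y_0$. Therefore
$$|x_j-y_j|\le|\tilde x_j-y_0|+|y_j-y_{j-1}|\le\frac\delta{2L}+32\sigma\le\frac\delta L.$$
Also $\sum_{i\le j}|v_i|\le\sum_{i\le j}\xi_i\le32m$.

*The probability of $\mathcal E$ under $Q$.* Each coordinate of $\tilde v_i$ has variance at most 1. Each coordinate of $\tilde x_j$ has variance
$$\nu^2=\delta^2\sum_{k\le j}b_k^2\in[\delta^2m^2/8,\ 4\delta^2m^2].$$
Every $x\in B(y_0,\delta/(2L))$ satisfies $|x|\le2\delta m$, so $|x|^2/\nu^2\le32$. The density of $\tilde x_j$ at such a point is at least $e^{-16}/(8\pi\delta^2m^2)$.

Given $\tilde x_j=x$, the vector $\tilde v_i$ is Gaussian. Its mean has length at most $|x|/\nu$, and each coordinate has variance at most 1. Its second moment is thus at most 34, and that of $\xi_i$ is at most 64. By Markov's inequality, each of the last three conditions in $\mathcal E$ fails with conditional probability at most $1/4$. Hence $Q(\mathcal E)\ge c_3/m^2$, with $c_3=e^{-16}/(128L^2)$.

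*Back to the original measure.* For $p>1$, the bound on $\sum|u_l|^2$ gives $\mathbb E Z^p\le\exp\big(p(p-1)/(2n)\big)$. Hölder's inequality with $p=n+1$ yields
$$Q(\mathcal E)\le e^{1/2}\Pr(\mathcal E)^{n/(n+1)}.$$
Since $n\ge1$ and $m^{1/n}\le e$,
$$\Pr(\mathcal E)\ge\Big(\frac{e^{-1/2}c_3}{m^2}\Big)^{1+1/n}\ge\frac{e^{-3}c_3^2}{m^2}.\qquad∎$$

**Theorem 5.** *There are $\sigma_1,C_3>0$ such that, in a search operation with $\sigma\le\sigma_1$, we have $J(r)\ge cr^{2+\beta}$ with $\beta=C_3\sigma^{2/3}$.*

*Proof.* Let $m$ be the largest integer with $\sigma^2n^3\le c_1$, and choose $\sigma_1$ so that $m\ge2$. By maximality,
$$\ln(Lm)\ge n+1>c_1^{1/3}\sigma^{-2/3}.\tag{11}$$

We define a *pattern of level $k$*, which is a random closed route of duration $T_k=(Lm)^k$. At level 0, the frigate stands still for one time unit.

For level $k+1$, measure lengths and times in units of $T_k$. The frigate sails at full speed to $x_1,\dots,x_m$ in turn. At each waypoint it performs an independent pattern of level $k$, which takes one unit. It returns to its starting point after the last waypoint, or earlier if the next leg would bring the total length of the legs above $32m$. All this takes at most $m+64m=Lm$ units, and the frigate waits for any time that remains.

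We claim that a pattern of level $k$ gives an expected exposure, at range 2, of at least $(c_2/(2m))^k$ against any intruder that starts within $\delta T_k/L$ of the frigate. For $k=0$ this holds because $\delta/L+\sigma\le2$.

For level $k+1$, again use units of $T_k$. Let $y_0$ be the intruder's starting position, so that $|y_0|\le\delta m$. Let $y_i$ be its position when the frigate arrives at $x_i$, with $y_i=y_{i-1}$ if the frigate has turned back. Given $\omega$ and the patterns of level $k$, the $y_i$ satisfy the hypotheses of Lemma 3.

So there are at least $m/2$ indices $j$ for which, with probability at least $c_2/m^2$, the frigate reaches $x_j$ with the intruder within $\delta/L$. This event does not depend on the pattern performed at $x_j$, so the induction hypothesis applies to that pattern. Adding the exposures proves the claim.

Choose $t_0$ with $R/(1-\sigma)<t_0<T$. Let $k$ be the largest integer with $rT_k/2\le T-t_0$, and scale the pattern of level $k$ by $r/2$. Its starting radius is then at least $\delta(T-t_0)/(L^2m)$, which does not depend on $r$. By Lemma 2, the agent reaches this range at time $t_0$ with probability at least $c$. With $c_4=\min\{c_2L/2,\,1/2\}$, we obtain
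$$J(r)\ge c\,r\Big(\frac{c_2}{2m}\Big)^k\ge c\,r\,T_k^{-1}c_4^k=c\,r\,T_k^{-1-\ln(1/c_4)/\ln(Lm)}.$$
Since $T_k\le C/r$, the theorem follows from (11). ∎

## 4. Results

### 4.1 Value of the sequential game

Choose $C_4\ge C_3$ so large that the first term in the minimum below is the smaller one whenever $\sigma>\sigma_1$. This is possible because that term is at most a constant times $1/(1-\sigma)$. Put
$$\beta_-=\max\Big\{\frac{2\sigma}{1-\sigma},\ c_0\sigma^{2/3}\Big\},\qquad\beta_+=\min\Big\{\frac{2\sigma}{1-\sigma}+C_1\sqrt{K\ln(2K)},\ \frac{C_4\sigma^{2/3}}{1-\sigma}\Big\}.$$

**Theorem 6.** *Let $0<\sigma<1$ and assume (1). In a search operation with one frigate, for all sufficiently small $r$,*
$$cr^{1+\beta_+}\le V(r)\le Cr^{1+\beta_-},\qquad cr^{2+\beta_+}\le J(r)\le Cr^{2+\beta_-}.$$
*The exponents satisfy*
$$\frac{c_0}2\cdot\frac{\sigma^{2/3}}{1-\sigma}\le\beta_-\le\beta_+\le C_4\frac{\sigma^{2/3}}{1-\sigma},\qquad\lim_{\sigma\to1}(1-\sigma)\beta_\pm=2.$$
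*With a fixed number $N\ge1$ of frigates, in a search operation or in a transit operation with a corridor, the bounds on $V$ and $J$ hold with $\beta_-$ replaced by $c_0(\sigma-\sigma_0)^{2/3}/N$.*

*Proof.* The upper bounds follow from (3) and Theorems 2 and 3. In Theorem 3 we use a uniform starting density and sum over the frigates.

The lower bounds for a search operation follow from Theorems 4 and 5, with (2) to pass between $V$ and $J$. They remain valid when the intruder has an extra constraint or the agent has extra frigates.

For the lower estimate of $\beta_-$, use the first term of the maximum when $\sigma\ge1/2$ and the second otherwise. The inequality $\beta_-\le\beta_+$ follows from the bounds on $V$. The limits hold because $(1-\sigma)\sqrt{K\ln(2K)}\to0$. ∎

### 4.2 Helicopters

As in [7], a helicopter is not observed by the intruder and may be repositioned freely, but must stay within a distance $\ell$ of its frigate. Its sensor also has range $r$.

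**Theorem 7.** *Consider a search operation with one frigate and one helicopter, where $\ell$ is sufficiently small and $2r\le\ell$. The optimal expected exposure to the two sensors lies between $cr^2\ell^{\beta_+}$ and $Cr^2\ell^{\beta_-}$, with constants independent of $r$ and $\ell$.*

*Proof.* Both sensor discs lie in $B(X(t),2\ell)$. Given the agent's choices, (3) bounds the expected exposure by $2\pi r^2C(2\ell)^{\beta_-}$.

For the lower bound, the frigate uses its strategy for sensor range $\ell/2$. The helicopter keeps a secret offset from the frigate, uniform in $B(0,\ell)$. Whenever $|Y-X|\le\ell/2$, the helicopter covers the intruder with probability $(r/\ell)^2$. Theorem 6 gives an expected exposure of at least $c(r/\ell)^2\ell^{2+\beta_+}$. ∎

One hidden asset thus restores the classical order $r^2$ for the exposure. The loss due to the frigate's audibility then depends on the helicopter's operating range instead of the sensor range.

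### 4.3 Search in a bounded area

We now drop the time limit and confine both players to a region. This is the princess and monster game, except that the princess sees the monster. Without that information, the expected detection time is of order $1/r$ [3].

**Theorem 8.** *Let both players be confined to a compact convex region $\Omega$ with nonempty interior, in which the intruder chooses its starting point. For small $r$, the agent can guarantee an expected detection time of at most $Cr^{-1-\beta_+}$. The intruder can guarantee at least $cr^{-1-c_0\sigma^{2/3}}$.*

*Proof.* The agent plays independent rounds of a search operation, with $R=\operatorname{diam}\Omega$, $T=2R/(1-\sigma)$, and $S$ the disc of radius $R$ around the frigate. It follows the nearest-point projection of each route onto $\Omega$. The projection does not increase the speed or the distance to the intruder, and it reveals no extra information. Each round therefore succeeds with conditional probability at least $cr^{1+\beta_+}$, which gives the upper bound.

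For the lower bound, fix any route of the frigate and put $\beta=c_0\sigma^{2/3}$. Choose the origin so that $B(0,h)\subset\Omega$ for some $h>0$. The intruder stays in this disc and starts at range at least $h$.

It also plays in rounds. Let $\rho_k$ be the range at the start of round $k\ge0$, and put $\bar\rho_k=\max\{r,\min\{\rho_k,h\}\}$. A round has two parts.

1. In time $\bar\rho_k/4$, the intruder dashes to a uniformly random point of $B(0,h)$ within distance $\sigma\bar\rho_k/4$ of its position. Given the past, its density is then at most $C\bar\rho_k^{-2}$.
2. It follows the lane rule of Theorem 3, with $\gamma=0$ and $T=2$, for an independent time uniform on $[1,2]$.

By (3), for all $\ell\ge r$,
$$\Pr(\rho_{k+1}\le\ell\mid\text{past})\le C\bar\rho_k^{-2}\ell^{2+\beta}.\tag{12}$$
For $r\le\varepsilon\le h$ it follows that
$$\mathbb E\bar\rho_{k+1}^{-2}\le\varepsilon^{-2}+\int_r^\varepsilon2\ell^{-3}\Pr(\rho_{k+1}\le\ell)\,d\ell\le\varepsilon^{-2}+\frac{2C\varepsilon^\beta}\beta\,\mathbb E\bar\rho_k^{-2}.$$
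Fix $\varepsilon$, independently of $r$, so that $2C\varepsilon^\beta/\beta\le1/2$. Then $\mathbb E\bar\rho_k^{-2}\le2\varepsilon^{-2}$ for all $k$.

Detection during a dash requires $\rho_k\le2r$, which has probability at most $Cr^{2+\beta}$ by (12). Detection during the lane rule has probability at most $Cr^{1+\beta}$ by (3). Every round lasts at least one time unit. With probability at least $1/2$, the intruder therefore remains undetected for a time $cr^{-1-\beta}$. ∎

### 4.4 Comparison of approaches

Table 1 summarizes the effect of the intruder's information.

**Table 1.** Optimal detection probability for one frigate in a search operation, for small $r$.

| Intruder's information | Detection probability |
|---|---|
| The complete route | $0$ |
| The route so far | between $cr^{1+\beta_+}$ and $Cr^{1+\beta_-}$ |
| None | of order $r$ |

In [7] the intruder observes the frigate only at discrete times. Observations at intervals $\Delta\le r$ give the same exponents as continuous observation. The intruder applies its rule, with range $3r$, to the piecewise linear route through the observed positions, delayed by $\Delta$. That route stays within $2\Delta$ of the true one. The agent's guarantees are unaffected, since the intruder has less information.

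Two differences from [7] remain. We measure distances in the Euclidean plane, whereas [7] uses a square grid. Our intruder may also remember what it has heard, whereas the linear program in [7] lets its move depend only on the time and the current positions. The mirror rule needs only the frigate's current position and velocity.

## 5. Conclusions

We have bounded the value of the planar sequential ASW game for small sensor ranges. Randomizing the route recovers a polynomial detection probability, where a known route gives none. It never recovers the linear law of random search. For one frigate in open sea, the loss in the exponent is of order $\sigma^{2/3}/(1-\sigma)$, and it is asymptotic to $2/(1-\sigma)$ as $\sigma\to1$. The strategies behind these bounds are explicit and could serve as intruder behaviors and search patterns in simulations.

The results are asymptotic and do not provide an algorithm for a given finite grid. The absolute constants are far from optimal. For small $\sigma$ the departure from linearity may be visible only at very small $r$, which is consistent with the experiments in [5].

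Several questions remain open. We have not proved that $\ln V(r)/\ln r$ converges, and we have not found the sharp constant in front of $\sigma^{2/3}$. The bound $2\sigma/(1-\sigma)$ is proved only for one frigate in open sea. The correct dependence of the exponent on the number of frigates is also unknown.
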